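# Strong Convergence Theorems for Inconsistent Generalized Split Feasibility Problems with a Stable Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized split feasibility problem asks for a zero $x$ of a maximal monotone operator $B$ such that $Ax$ is a fixed point of a mapping $T$. The strong convergence theorem of Zi, Ma and Du assumes that such a point exists. We extend it to problems without solutions, for demiclosed demimetric mappings in $p$-uniformly convex and uniformly smooth Banach spaces. Let $d$ be the distance between the nonempty sets $A(B^{-1}0)$ and $F(T)$. We give a single-loop iteration that needs no knowledge of $d$ and, on a solvable problem, becomes the iteration of Zi, Ma and Du after finitely many steps. Suppose that $d$ is positive and satisfies a stability condition, which holds whenever $B$ has bounded domain. Then, for any prescribed $\kappa>1$, the iterates converge strongly to the generalized projection of the anchor onto $\{x\in B^{-1}0:\operatorname{dist}(Ax,F(T))\le\kappa d\}$. The value $\kappa=1$ is allowed if $d$ is attained and the stability is of Hölder type. Already in $\mathbb R^3$, neither stability assumption can be omitted, for any deterministic or randomized method that accesses $T$ only through its values.

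**Keywords:** strong convergence; generalized split feasibility problem; inconsistent problem; least-squares solution; best approximation pair

**MSC:** 47H09; 47J25

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] seeks a point of one closed convex set whose image under a bounded linear operator $A:E_1\to E_2$ lies in another. Takahashi, Xu and Yao [2] described the two sets by a maximal monotone operator $B$ and a mapping $T$ with fixed point set $F(T)$:

$$(GSFP)\qquad \text{Find } x\in E_1 \text{ such that } 0\in Bx \text{ and } Ax\in F(T).$$

Let $\Omega$ be the solution set. Zi, Ma and Du [3] studied the following iteration of Halpern type [4], where $J_1,J_2$ are the duality mappings and $Q=(J_1+rB)^{-1}J_1$:

$$\begin{cases} e_n=J_1^{-1}\big(J_1b_n-\gamma A^*J_2(I-T)Ab_n\big),\\ b_{n+1}=J_1^{-1}\big(\alpha_nJ_1u+(1-\alpha_n)J_1Qe_n\big).\end{cases}\tag{1}$$

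Their Theorem 1 states that $b_n$ converges strongly to the generalized projection $\Pi_\Omega u$ if $\Omega\ne\emptyset$, $T$ is a demiclosed $\tau$-quasi-strict pseudocontraction, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\gamma<(1-\tau)/\|A\|^2$. The spaces are 2-uniformly convex and 2-uniformly smooth with smoothness constant at most $1/\sqrt2$. This forces them to be Hilbert spaces; see Remark 1 and the related observation of Chidume [5].

Strong convergence outside Hilbert spaces is known for split feasibility problems [6,7], and for split problems with Takahashi's demimetric mappings and their Bregman analogues [8–11]. See [12] for a recent finite-dimensional framework. These results, like that of [3], concern solvable problems.

Constraints built from measurements are often incompatible. In that case we consider the *gap* $d$ and, for $\kappa\ge1$, the set $\Omega_\kappa$ given by

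$$d=\inf_{x\in B^{-1}0}\operatorname{dist}(Ax,F(T)),\qquad \Omega_\kappa=\{x\in B^{-1}0:\operatorname{dist}(Ax,F(T))\le\kappa d\}.\tag{2}$$

Thus $\Omega_1$ is the set of least-squares solutions. If $\Omega\neq\emptyset$, then $\Omega_\kappa=\Omega$ for every $\kappa$. If $d>0$ and $\kappa>1$, then $\Omega_\kappa\ne\emptyset$, even when the gap is not attained. Iteration (1) does not in general find these points. For example, on the real line with $A=B=I$ and $T\equiv1$, it converges to $\gamma/(r+\gamma)$, which is not a zero of $B$.

The closest results for inconsistent problems use more structure than [3] provides. Byrne's CQ algorithm [13] finds least-squares solutions from the projections onto both sets. Best approximation pairs for two finite intersections are computed from the individual projections in [14–16]; the results of [14] and [16] cover polyhedra and compact strictly convex sets in Euclidean space, respectively. Lu, Xu and Yin [17] solve hierarchical problems over the fixed points of a nonexpansive mapping in Hilbert space under a Hölder error bound.

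In this paper we add a slack variable to (1) and control its size by a second iteration. Only values of $Q$, $T$, $A$, $A^*$ and the duality mappings and their inverses are used. The spaces are $p$-uniformly convex and uniformly smooth, $T$ is demiclosed and demimetric, and $B^{-1}0$ and $F(T)$ are nonempty. Our main result, Theorem 2, gives the following.

- If $\Omega\ne\emptyset$, the iteration eventually coincides with (1) and converges strongly to $\Pi_\Omega u$.
- If the gap is positive and *stable* (Definition 2) and $\kappa>1$, it converges strongly to $\Pi_{\Omega_\kappa}u$. Stability is automatic when $B$ has bounded domain. No error bound, uniqueness of solutions or continuity of $T$ is needed.
- If the gap is attained and *Hölder stable*, the same holds for $\kappa=1$. The constants and the exponent need not be known.

Theorem 3 shows that no method based on values of $T$ can dispense with the stability assumption in the second statement, or replace Hölder stability by stability in the third. To our knowledge, the results for inconsistent problems and Theorem 3 are new. For solvable problems, some of [8–11] allow more general spaces.

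Several ideas come from earlier work. Fitting the data up to a tolerance is Morozov's residual principle [18], and estimating the incompatibility first is the idea of the generalized discrepancy principle [19]. Our estimate of $d$ is an averaged iterative regularization, as in [20]. The one-step inequality follows [3,6]. Theorem 3 uses a resisting oracle in the sense of [21]; an oscillation in $\mathbb R^3$ for one particular least-squares method appears in [22].

## 2. Preliminaries

All spaces are real, and $\rightharpoonup$ denotes weak convergence. Fix $p\ge2$ and let $1/p+1/q=1$. A Banach space $E$ is $p$-uniformly convex if its modulus of convexity is at least a positive multiple of $\varepsilon^p$. In this section $E$ is $p$-uniformly convex and uniformly smooth. Examples are Hilbert spaces and the spaces $L_s$ with $1<s\le p$.

The duality mapping $J:E\to E^*$ is defined by $\langle x,Jx\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. It is bijective and uniformly continuous on bounded sets [23]. Put

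$$\psi(x,y)=\|x\|^p-p\langle x,Jy\rangle+(p-1)\|y\|^p .$$

For a nonempty closed convex set $K$, the generalized projection $\Pi_Ku$ is the unique minimizer of $\psi(\cdot,u)$ on $K$. For $p=2$ these are the notions used in [3]. We write $P_K$ for the metric projection and $N_K$ for the normal cone operator.

**Lemma 1** (see [24])**.** *There are $c,L>0$ such that, for all $x,y\in E$ and $g\in E^*$,*

- (A) $\psi(x,y)\ge c\|x-y\|^p$;
- (B) $\psi(x,J^{-1}(Jy+g))\le\psi(x,y)+p\langle y-x,g\rangle+L\|g\|^q$.

*In a Hilbert space with $p=2$ one can take $c=L=1$.*

Part (B) is a restatement of Xu's inequality $\|Jy+g\|^q\le\|Jy\|^q+q\langle y,g\rangle+\frac{L}{p-1}\|g\|^q$ in the $q$-uniformly smooth space $E^*$. Since $\psi(x,y)+\psi(y,x)=p\langle x-y,Jx-Jy\rangle$, part (A) gives

$$\|x-y\|^{p-1}\le\frac{p}{2c}\|Jx-Jy\|.\tag{3}$$

**Lemma 2.** *Let $R_\delta z=z$ if $\|z\|\le\delta$, and $R_\delta z=\delta z/\|z\|$ otherwise.*

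- (A) *If $Jw=\alpha Ju+(1-\alpha)Jy$ with $\alpha\in[0,1]$, then for all $x$,*
$$\psi(x,w)\le(1-\alpha)\psi(x,y)+\alpha\big(\psi(x,u)-\psi(w,u)\big).$$
- (B) *If $\|v\|\le\delta$, then $\psi(v,R_\delta z)\le\psi(v,z)$ for all $z$.*

**Proof.** Expanding the definition gives
$$\psi(x,w)=\alpha\big(\psi(x,u)-\psi(w,u)\big)+(1-\alpha)\big(\psi(x,y)-\psi(w,y)\big),$$
which implies (A). For a unit vector $z_0$, the derivative of $t\mapsto\psi(v,tz_0)$ is $p(p-1)t^{p-2}(t-\langle v,Jz_0\rangle)$. It is nonnegative for $t>\delta$, which implies (B). $\square$

**Definition 1.** *A mapping $T:E\to E$ with $F(T)\neq\emptyset$ is called*

- (i) *$\tau$-demimetric* [8], *where $\tau<1$, if*
$$\langle y-\bar y,J(y-Ty)\rangle\ge\frac{1-\tau}{2}\|y-Ty\|^p\qquad(y\in E,\ \bar y\in F(T));\tag{4}$$
- (ii) *demiclosed if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.*

By homogeneity, (4) does not depend on $p$. In a Hilbert space it is equivalent to $\|Ty-\bar y\|^2\le\|y-\bar y\|^2+\tau\|y-Ty\|^2$, the definition of a $\tau$-quasi-strict pseudocontraction. Metric projections are demiclosed and $(-1)$-demimetric. A point $\bar y$ that satisfies the inequality in (4) for all $y$ is a fixed point, as the choice $y=\bar y$ shows. Hence the fixed point set of a demimetric mapping is closed and convex.

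Let $B\subset E\times E^*$ be maximal monotone and $r>0$. The resolvent $Q=(J+rB)^{-1}J$ is single-valued and everywhere defined [25], and $F(Q)=B^{-1}0$ is closed and convex. The resolvent of $N_K$ is $\Pi_K$. We recall two standard properties.

**Lemma 3.** *If $B^{-1}0\ne\emptyset$, then*

- (Q1) $\psi(x,Qe)+c\|e-Qe\|^p\le\psi(x,e)$ *for all $x\in F(Q)$ and $e\in E$;*
- (Q2) *$Q$ is demiclosed.*

**Proof.** We have $(Je-JQe)/r\in BQe$. By monotonicity,
$$\psi(x,e)-\psi(x,Qe)-\psi(Qe,e)=p\langle Qe-x,Je-JQe\rangle\ge0,$$
so (Q1) follows from Lemma 1(A). If $e_n\rightharpoonup e$ and $e_n-Qe_n\to0$, then $Qe_n\rightharpoonup e$ and $Je_n-JQe_n\to0$. Maximality gives $0\in Be$. $\square$

**Lemma 4** (see [26])**.** *Let $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, $V_n\geq 0$, and $V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\xi_n$ for large $n$. If $\limsup\xi_n\le\ell\in\mathbb R$, then $\limsup V_n\le\ell$.*

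**Lemma 5** (see [27], Theorem 2.6.6 and Proposition 2.6.2)**.** *Let $g_1,g_2:\mathbb R^N\to[0,\infty)$ be continuous semialgebraic functions with $g_2^{-1}(0)\subset g_1^{-1}(0)$. There are $M,m\ge0$ and $\theta\in(0,1]$ such that $g_1(x)\le M(1+\|x\|)^mg_2(x)^\theta$ for all $x$.*

## 3. Main Results

The following assumptions are in force from now on.

- $E_1$ and $E_2$ are $p$-uniformly convex and uniformly smooth. They have duality mappings $J_1,J_2$, constants $L_1,L_2$ in Lemma 1(B), and a common constant $c$ in Lemma 1(A).
- $B\subset E_1\times E_1^*$ is maximal monotone, $C:=B^{-1}0\ne\emptyset$, and $Q=(J_1+rB)^{-1}J_1$ for some $r>0$.
- $T:E_2\to E_2$ is demiclosed and $\tau$-demimetric, with $F:=F(T)\ne\emptyset$.
- $A:E_1\to E_2$ is bounded and linear.

The parameters $\alpha_n\in(0,1)$ and $\gamma,\sigma>0$ satisfy

- (i) $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;
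- (ii) $a:=\frac p2(1-\tau)-L_1\|A\|^q\gamma^{q-1}-L_2\sigma^{q-1}>0$.

In Hilbert spaces with $p=2$, condition (ii) reads $\gamma\|A\|^2+\sigma<1-\tau$.

The function $f(x)=\operatorname{dist}(Ax,F)$ is convex and continuous. So the sets $\Gamma_\delta=\{x\in C:f(x)\le\delta\}$ are closed and convex, and $\Omega=\Gamma_0$, $\Omega_\kappa=\Gamma_{\kappa d}$. For $0<\lambda\le\gamma$ define $\Phi_\lambda$ on $E_1\times E_2$ by

$$\Phi_\lambda(b,z)=\big(J_1^{-1}(J_1b-\lambda A^*g),\ J_2^{-1}(J_2z+\sigma g)\big),\qquad g=J_2(I-T)(Ab-z).\tag{5}$$

**Lemma 6.** *Let $(e,\hat z)=\Phi_\lambda(b,z)$ and $y=Ab-z$. If $x\in C$ and $Ax-v\in F$, then*

$$\psi(x,Qe)+\frac\lambda\sigma\psi(v,\hat z)\le\psi(x,b)+\frac\lambda\sigma\psi(v,z)-a\lambda\|y-Ty\|^p-c\|e-Qe\|^p.\tag{6}$$

*Moreover, for a constant $M_0$ independent of $b$, $z$ and $\lambda$,*

$$\|e-b\|+\|\hat z-z\|\le M_0\|y-Ty\|.\tag{7}$$

**Proof.** Lemma 1(B) gives
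$$\psi(x,e)\le\psi(x,b)-p\lambda\langle Ab-Ax,g\rangle+L_1\lambda^q\|A\|^q\|g\|^q,$$
$$\frac\lambda\sigma\psi(v,\hat z)\le\frac\lambda\sigma\psi(v,z)+p\lambda\langle z-v,g\rangle+L_2\lambda\sigma^{q-1}\|g\|^q.$$
The two pairing terms add up to $-p\lambda\langle y-(Ax-v),g\rangle$. By (4), this is at most $-\frac p2(1-\tau)\lambda\|y-Ty\|^p$. Since $\|g\|^q=\|y-Ty\|^p$ and $\lambda\le\gamma$, adding the inequalities and using (Q1) yields (6). Estimate (7) follows from (3) and $\|g\|=\|y-Ty\|^{p-1}$. $\square$

We first prove convergence when the tolerances $\delta_n$ for the slack variable are supplied from outside. No rate of convergence is required of them.

**Theorem 1.** *Let $\gamma_n\in(0,\gamma]$ and $\delta_n\ge0$ with $\delta_n\to\delta<\infty$. For $u,b_1\in E_1$ and $z_1\in E_2$ define*

$$\begin{cases}(e_n,\hat z_n)=\Phi_{\gamma_n}(b_n,z_n),\\ b_{n+1}=J_1^{-1}\big(\alpha_nJ_1u+(1-\alpha_n)J_1Qe_n\big),\\ z_{n+1}=R_{\delta_n}\hat z_n.\end{cases}\tag{8}$$

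*Suppose that, in addition to* (i) *and* (ii),

- (iii) *$\{\gamma_n\}$ is eventually nonincreasing, $\alpha_n/\gamma_n\to0$, and either $\delta=0$ or $\gamma_n\to0$;*
- (iv) *$\Gamma_\delta\neq\emptyset$, and either $\delta>d$ or $\delta_n\ge\delta$ for all large $n$.*

*Then $\{b_n\}$ converges strongly to $b^*=\Pi_{\Gamma_\delta}u$.*

**Proof.** Call $x\in C$ *admissible* if $f(x)\le\delta_n$ for all large $n$. Then $b^*$ is a limit of admissible points. Indeed, if $\delta_n\ge\delta$ eventually, $b^*$ is itself admissible. If $\delta>d$, choose $x_0\in C$ with $f(x_0)<\delta$. The points $(1-s)b^*+sx_0$ with $0<s\le1$ satisfy $f<\delta$ and are therefore admissible.

Fix an admissible $x$ and put $v=Ax-P_FAx$, so that $\|v\|=f(x)\le\delta$. Let $y_n=Ab_n-z_n$ and
$$\omega_n=\frac{\gamma_n}{\sigma}\psi(v,z_n),\qquad V_n=\psi(x,b_n)+\omega_n,\qquad \Delta_n=a\gamma_n\|y_n-Ty_n\|^p+c\|e_n-Qe_n\|^p.$$
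For $n\geq2$ we have $\|z_n\|\le\delta_{n-1}$, hence $\psi(v,z_n)\le2p\max\{\delta,\delta_{n-1}\}^p$. By (iii), $\omega_n\to0$.

For large $n$, we have $\|v\|\le\delta_n$ and $\gamma_{n+1}\le\gamma_n$. Lemma 2(B) then gives $\omega_{n+1}\le(\gamma_n/\sigma)\psi(v,\hat z_n)$, and (6) gives
$$\psi(x,Qe_n)+\omega_{n+1}\le V_n-\Delta_n.$$
Combining this with Lemma 2(A), we obtain

$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\xi_n,\qquad \xi_n=\psi(x,u)-\psi(b_{n+1},u)+\omega_{n+1}-\frac{1-\alpha_n}{\alpha_n}\Delta_n.\tag{9}$$

Since $\limsup\xi_n\le\psi(x,u)$, Lemma 4 shows that $\{V_n\}$, and hence $\{b_n\}$, is bounded.

We claim that

$$\limsup_{n\to\infty}\xi_n\le\psi(x,u)-\psi(b^*,u).\tag{10}$$

We may assume that the upper limit is finite, and we work along a subsequence that realizes it. On this subsequence $\Delta_n=O(\alpha_n)$. Since $\alpha_n/\gamma_n\to0$, it follows that
$$y_n-Ty_n\to0,\qquad e_n-Qe_n\to0.$$
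By (7), $e_n-b_n\to0$. Also $J_1b_{n+1}-J_1Qe_n=\alpha_n(J_1u-J_1Qe_n)\to0$, so $b_{n+1}-Qe_n\to0$ by (3).

Pass to a further subsequence with $b_n\rightharpoonup\bar b$ and $z_n\rightharpoonup\bar z$. Then $e_n\rightharpoonup\bar b$, $b_{n+1}\rightharpoonup\bar b$ and $\|\bar z\|\le\delta$. Demiclosedness of $Q$ and $T$ gives $\bar b\in C$ and $A\bar b-\bar z\in F$. Thus $\bar b\in\Gamma_\delta$, and along the subsequence
$$\liminf\psi(b_{n+1},u)\ge\psi(\bar b,u)\ge\psi(b^*,u).$$
This proves (10).

By (9), (10), Lemma 4 and Lemma 1(A),
$$\limsup_{n\to\infty}\|b_n-b^*\|\le\|x-b^*\|+\Big(\frac{\psi(x,u)-\psi(b^*,u)}{c}\Big)^{1/p}.$$
Letting $x\to b^*$ through admissible points finishes the proof. $\square$

**Remark 1.** Theorem 1 contains Theorem 1 of [3]. The smoothness assumption there is
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2k^2\|y\|^2,\qquad 2k^2\le1.$$
Adding the inequalities for $y$ and $-y$ gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Applying this to $x+y$ and $x-y$ gives the reverse inequality. Both spaces are therefore Hilbert spaces, and $T$ is $\tau$-demimetric. With $p=2$, $\gamma_n=\gamma$, $\delta_n=0$, $z_1=0$ and $\sigma$ small, (8) is exactly (1).

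To reach $\Omega_\kappa$ we need tolerances that tend to the unknown number $\kappa d$. They must be inferred from points that satisfy the two constraints only approximately, as measured by
$$\rho(x,y)=\|x-Qx\|+\|y-Ty\|.$$

**Definition 2.** *For $\varepsilon\ge0$, condition $(S_\varepsilon)$ means that there are $M,m\ge0$ and $\theta\in(0,1]$ such that*

$$d\le\varepsilon+\|Ax-y\|+M(1+\|x\|)^m\rho(x,y)^\theta\qquad(x\in E_1,\ y\in E_2).\tag{11}$$

*The gap is stable if $(S_\varepsilon)$ holds for every $\varepsilon>0$, with constants that may depend on $\varepsilon$. It is Hölder stable if $(S_0)$ holds.*

Both conditions hold trivially when $d=0$. Proposition 1 below verifies them in the main inconsistent cases.

**Theorem 2.** *Assume* (i) *and* (ii)*, and let $\kappa\ge1$. Put $h_n=\sum_{k=1}^n1/k$ and $\varepsilon_n=h_n^{-1/(2p)}$. For $x_1\in E_1$ and $v_1\in E_2$ define*

$$\begin{cases}(\hat x_n,\hat v_n)=\Phi_\gamma(x_n,v_n),\\ x_{n+1}=Q\hat x_n,\qquad v_{n+1}=\big(\tfrac{n}{n+1}\big)^{q-1}\hat v_n,\\ d_n=\dfrac1{h_n}\displaystyle\sum_{k=1}^n\frac{\|v_{k+1}\|}{k},\qquad \bar v_n=\dfrac1{h_n}\displaystyle\sum_{k=1}^n\frac{v_{k+1}}{k}.\end{cases}\tag{12}$$

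*Let $\{b_n\}$ be generated by* (8) *with*

$$(\delta_n,\gamma_n)=\begin{cases}(0,\ \gamma)&\text{if } d_n\le\varepsilon_n,\\ \big(\kappa d_n+\varepsilon_n,\ \gamma\sup_{k\ge n}\sqrt{\alpha_k}\big)&\text{if } d_n>\varepsilon_n.\end{cases}\tag{13}$$

*Then the following statements hold.*

- (a) *If $\Omega\ne\emptyset$, then $z_n=0$ and $\gamma_n=\gamma$ for all large $n$, so that* (8) *becomes* (1)*, and $b_n\to\Pi_\Omega u$ strongly.*
- (b) *If the gap is stable, then $d_n\to d$, and $\bar v_n$ converges strongly to the element $v^\dagger$ of least norm in the closure of $A(C)-F$. If also $d>0$ and $\kappa>1$, then $b_n\to\Pi_{\Omega_\kappa}u$ strongly.*
- (c) *If the gap is Hölder stable, $\kappa=1$ and $\Omega_1\ne\emptyset$, then $b_n\to b^*=\Pi_{\Omega_1}u$ and $Ab_n-\bar v_n\to P_FAb^*$, both strongly.*

**Proof.** *Step 1. An upper estimate for $d_n$.* Let $v\in A(C)-F$, and choose $x\in C$ with $Ax-v\in F$. Put
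$$\mu=\gamma/\sigma,\qquad W_n=\psi(x,x_n)+\mu\psi(v,v_n),\qquad w_n=Ax_n-v_n,\qquad\rho_n=\rho(\hat x_n,w_n).$$
By (6), with $c'=2^{1-p}\min\{a\gamma,c\}$,
$$\psi(x,x_{k+1})+\mu\psi(v,\hat v_k)\le W_k-c'\rho_k^p.$$
Since $J_2v_{k+1}=\frac{k}{k+1}J_2\hat v_k$, Lemma 2(A) applies with anchor $0$ and $\alpha=1/(k+1)$. After multiplication by $(k+1)/k$ it reads
$$\Big(1+\frac1k\Big)\psi(v,v_{k+1})\le\psi(v,\hat v_k)+\frac1k\big(\|v\|^p-\|v_{k+1}\|^p\big).$$
Combining these two inequalities and summing over $k\le n$, we get

$$W_{n+1}+c'\sum_{k=1}^n\rho_k^p+\mu\sum_{k=1}^n\frac{\psi(v,v_{k+1})+\|v_{k+1}\|^p}{k}\le W_1+\mu h_n\|v\|^p.\tag{14}$$

Lemma 1(A) and Jensen's inequality now give

$$c\|\bar v_n-v\|^p+d_n^p\le\|v\|^p+\frac{W_1}{\mu h_n}.\tag{15}$$

As $v\in A(C)-F$ is arbitrary, $\limsup d_n\le d$.

*Step 2. A lower estimate for $d_n$.* Fix one pair $(x,v)$. From (14), Lemma 1(A) and (7),
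$$\sum_{k\le n}\rho_k^p=O(h_n),\qquad\|\hat x_n\|+\|v_{n+1}\|=O(h_n).$$
We show that

$$\sum_{k=1}^\infty\frac{h_k^m\rho_k^\theta}{k}<\infty\qquad\text{for all } m\ge0,\ \theta\in(0,1].\tag{16}$$

The block $2^j\le k<2^{j+1}$ has $2^j$ terms, and $h_k\le j+1$ on it. By Jensen's inequality, its contribution to (16) is at most
$$(j+1)^m\Big(2^{-j}\sum_{k<2^{j+1}}\rho_k^p\Big)^{\theta/p}=O\big((j+1)^{m+\theta/p}\,2^{-j\theta/p}\big).$$
This is summable in $j$, which proves (16).

Next, $A\hat x_k-w_k=A(\hat x_k-x_k)+(v_k-\hat v_k)+\hat v_k$. Since $q-1\le1$, we also have $\|\hat v_k\|\le(1+1/k)\|v_{k+1}\|$. Hence, by (7),
$$\|A\hat x_k-w_k\|\le\|v_{k+1}\|+O(\rho_k+h_k/k).$$
Suppose that $(S_\varepsilon)$ holds. Applying (11) to $(\hat x_k,w_k)$ gives
$$d-\varepsilon\le\|v_{k+1}\|+O\big(\rho_k+h_k/k+h_k^m\rho_k^\theta\big).$$
Divide by $k$ and sum over $k\le n$. By (16), the error terms have a finite total $M_\varepsilon$. Therefore

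$$d_n\ge d-\varepsilon-M_\varepsilon/h_n\qquad\text{for all } n.\tag{17}$$

*Step 3. Proof of* (a). Take $x\in\Omega$ and $v=0$ in (15). Then $d_n^p=O(1/h_n)$, whereas $\varepsilon_n^p=h_n^{-1/2}$. So $(\delta_n,\gamma_n)=(0,\gamma)$ and $z_{n+1}=0$ for large $n$. Theorem 1 applies with $\delta=0$.

*Step 4. Proof of* (b). Step 1 and (17) give $d_n\to d$. By (15), for every $v\in A(C)-F$,
$$\limsup_{n\to\infty}\|\bar v_n-v^\dagger\|\le\|v-v^\dagger\|+\Big(\frac{\|v\|^p-d^p}{c}\Big)^{1/p}.$$
Since $\|v^\dagger\|=d$, letting $v\to v^\dagger$ shows that $\bar v_n\to v^\dagger$.

If $d>0$, the second line of (13) is used for all large $n$. Then $\gamma_n$ is eventually nonincreasing, $\gamma_n\to0$, and $\alpha_n/\gamma_n\le\sqrt{\alpha_n}/\gamma\to0$. Thus (iii) holds, and $\delta_n\to\kappa d$. For $\kappa>1$ we have $\kappa d>d$, so (iv) holds and Theorem 1 applies.

*Step 5. Proof of* (c). If $d=0$, then $\Omega=\Omega_1\ne\emptyset$, and (a) gives $b_n\to b^*$. If $d>0$, then (iii) holds and $\delta_n\to d$, as in Step 4. By (17) with $\varepsilon=0$,
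$$\delta_n=d_n+\varepsilon_n\ge d-O(1/h_n)+h_n^{-1/(2p)}\ge d$$
for large $n$. So (iv) holds, and $b_n\to b^*$ by Theorem 1. In both cases $Ab^*-P_FAb^*$ lies in $A(C)-F$ and has norm $d$. It therefore equals $v^\dagger$, and the last assertion follows from (b). $\square$

**Proposition 1.**

- (a) *If $\{x:\|x-Qx\|\le\eta\}$ is bounded for some $\eta>0$, then the gap is attained and stable. This is the case if $B$ has bounded domain.*
- (b) *The gap is Hölder stable if there are $M,m\geq0$ and $\theta_1,\theta_2>0$ such that, for all $x$ and $y$,*
$$\operatorname{dist}(x,C)\le M(1+\|x\|)^m\|x-Qx\|^{\theta_1},\qquad\operatorname{dist}(y,F)\le M(1+\|y\|)^m\|y-Ty\|^{\theta_2}.$$

**Proof.** (a) The set $C$ is bounded, hence weakly compact, so $f$ attains its infimum on it. Suppose that $(S_\varepsilon)$ fails for some $\varepsilon>0$. Then there are $x_n'$, $y_n'$ with
$$\|Ax_n'-y_n'\|+n\rho(x_n',y_n')<d-\varepsilon.$$
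Thus $\rho(x_n',y_n')\to0$, so $\{x_n'\}$ is bounded, and hence so is $\{y_n'\}$. By demiclosedness, a weak cluster point $(x,y)$ lies in $C\times F$. It satisfies $\|Ax-y\|\le d-\varepsilon$, a contradiction. The last assertion holds because $Q$ takes its values in the domain of $B$.

(b) If the constant in (11) is at least $d$, only pairs with $\|Ax-y\|<d$ and $\rho(x,y)<1$ need checking. For these, $\|y\|\le d+\|A\|\|x\|$. Now insert the two bounds into
$$d\le\|Ax-y\|+\|A\|\operatorname{dist}(x,C)+\operatorname{dist}(y,F),$$
and take $\theta=\min\{\theta_1,\theta_2,1\}$. $\square$

The bounds in (b) concern $Q$ and $T$ separately. They impose nothing on $A$ or on the relative position of the two sets.

**Corollary 1.** *The sequence $\{b_n\}$ of Theorem 2 converges strongly to $\Pi_{\Omega_\kappa}u$ in each of the following cases, whether or not $\Omega$ is empty:*

- (a) *$\kappa>1$ and $B$ has bounded domain;*
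- (b) *$\kappa\ge1$, $\Omega_\kappa\ne\emptyset$, $B=N_C$ and $T=P_F$;*
- (c) *$\kappa\ge1$, $\Omega_\kappa\ne\emptyset$, the spaces are Euclidean, $p=2$, $B$ and $T$ have semialgebraic graphs, and $T$ is continuous.*

**Proof.** Combine Theorem 2 with Proposition 1. In case (b), the error bounds hold because $Qx\in C$ and $Ty\in F$. In case (c), $Q$ is continuous and semialgebraic, and the bounds follow from Lemma 5. $\square$

We next show that the restrictions in Theorem 2 do not come from our choice of iteration. Let $E_1=E_2=E$ be a separable Hilbert space, $p=2$, $A=I$ and $B=N_C$, where $C$ is fixed and fully known.

A *method* chooses at step $n$ a point $X_n\in E$, receives $TX_n$, and outputs $b_n\in E$. The choices are arbitrary functions of the answers received so far. They may also depend on a random seed, in which case they are assumed measurable. Iterations with finitely many evaluations per step are included by repeating outputs. We say that a method *converges to a point of* a set if $b_n$ converges in probability, with respect to the norm, to a random element of that set. For a deterministic method this is ordinary strong convergence.

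**Theorem 3.**

- (a) *There is a compact convex set $C\subset\mathbb R^3$ such that no method converges to a point of $\Omega_1$ for every firmly nonexpansive $T$ with a fixed point.*
- (b) *There is a bounded closed convex set $C$ in infinite-dimensional separable Hilbert space such that no method converges to a point of $\Omega_1$ for every firmly nonexpansive $T$ for which $\Omega_1$ is a singleton.*
- (c) *There is a closed convex set $C\subset\mathbb R^3$ with the following property. Suppose that a method converges to a point of $\Omega$ for every firmly nonexpansive $T$ with $\Omega\ne\emptyset$. Then its outputs are not bounded in probability for some firmly nonexpansive $T$ with $d=1$ and $\Omega_1\ne\emptyset$.*

**Proof.** Let $E=H\times\mathbb R$. Let $G_1\supset G_2\supset\cdots$ be closed convex subsets of $H$ with $G_\infty=\bigcap_jG_j\ne\emptyset$. For $1\le j\le\infty$, let $\mathcal T_j$ consist of the firmly nonexpansive mappings with $F(T)=G_j\times\{t\}$ for some $t\in[0,1]$. Let $U_1,U_2,\dots$ be open subsets of $E$.

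*Claim. Suppose that a method satisfies $\mathbb P(b_n\in U_j)\to1$ for every finite $j$ and every $T\in\mathcal T_j$. Then there are $T\in\mathcal T_\infty$ and $n_1<n_2<\cdots$ with $\mathbb P(b_{n_j}\in U_j)\ge7/10$ for all $j$.*

To prove the claim, we run the method on simulated answers $Y_n$. At the same time we construct nonrandom intervals $I_n$, indices $j_n$ and convex functions $\varphi_n$. Start with $I_0=[0,1]$, $j_1=1$ and $\varphi_0=0$.

At step $n$, the query $X_n$ is determined by the seed and $Y_1,\dots,Y_{n-1}$. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$ of length at most $2^{-n}$ such that the event

$$\text{the last coordinate of } X_n \text{ lies in } I_n\tag{18}$$

has probability at most $2^{-n}/20$. Such an interval exists among sufficiently many disjoint ones. Put $Z_n=G_{j_n}\times I_n$. Next choose $\eta_n\in(0,1]$ such that the event

$$0<\varphi_i(Y_i)<\eta_n\operatorname{dist}(Y_i,Z_n)^2\quad\text{for some } i<n\tag{19}$$

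has probability at most $2^{-n}/20$. This is possible because the event decreases to the empty set as $\eta_n\downarrow0$. Define
$$\varphi_n=\max\{\varphi_{n-1},\ \eta_n\operatorname{dist}(\cdot,Z_n)^2\},\qquad Y_n=(I+\partial\varphi_n)^{-1}X_n,$$
and let $\tilde b_n$ be the resulting output. Set $j_{n+1}=j_n+1$ if $\mathbb P(\tilde b_n\in U_{j_n})\ge4/5$, and $j_{n+1}=j_n$ otherwise.

The sets $Z_n$ decrease to a nonempty set $Z$. The function $\varphi=\sup_n\varphi_n$ is convex, satisfies $0\le\varphi\le\operatorname{dist}(\cdot,Z)^2$, and vanishes exactly on $Z$. In particular it is continuous. So $T=(I+\partial\varphi)^{-1}$ is firmly nonexpansive and $F(T)=Z$.

With probability at least $9/10$, none of the events (18) and (19) occurs. Consider such an outcome and fix $i$. The function $\varphi_i$ vanishes exactly on $Z_i$, and $0\le\varphi_i\le\operatorname{dist}(\cdot,Z_i)^2$. Hence $\partial\varphi_i=\{0\}$ on $Z_i$. If $Y_i$ were in $Z_i$, we would have $X_i=Y_i\in Z_i$, and (18) would occur. Thus $\varphi_i(Y_i)>0$.

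Since (19) never occurs, $\varphi(Y_i)=\varphi_i(Y_i)$. Now $Y_i$ minimizes $\varphi_i+\frac12\|\cdot-X_i\|^2$, and $\varphi\ge\varphi_i$. So $Y_i$ also minimizes $\varphi+\frac12\|\cdot-X_i\|^2$, that is, $Y_i=TX_i$. By induction on $i$, the simulated run equals the true run on $T$ with probability at least $9/10$.

If $j_n$ were eventually equal to some $j$, then $T\in\mathcal T_j$ and $\liminf_n\mathbb P(\tilde b_n\in U_j)\ge9/10$. The index would then increase again, a contradiction. So $j_n\to\infty$ and $T\in\mathcal T_\infty$. At the step $n_j$ at which the index leaves $j$, we have $\mathbb P(b_{n_j}\in U_j)\ge4/5-1/10$. This proves the claim.

We apply the claim with $H=H_0\times\mathbb R$. Write points of $E$ as $(s,w,t)$, and let
$$C=S\times\{0\}\times[0,1],\qquad G_j=\{(s,w):s\in S_j,\ w\ge\chi_j(s)\},\qquad S_j\subset S\subset H_0.$$
Suppose that $\chi_j>0$ has a unique minimizer $s_j$ on $S_j$, and $F(T)=G_j\times\{t\}$. Then $d=\chi_j(s_j)$ and $\Omega_1=\{(s_j,0,t)\}$. Note also that convergence to a point of an open set $U$ implies $\mathbb P(b_n\in U)\to1$.

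(a) Take $H_0=\mathbb R$, $S=S_j=[0,1]$ and $\chi_j(s)=2-4^{-j}(2+(-1)^js)$. The functions $\chi_j$ increase to $2$. Here $s_j=1$ for even $j$ and $s_j=0$ for odd $j$. Let $U_j=\{|s-s_j|<1/3\}$. If a method as in (a) existed, the claim would give $T\in\mathcal T_\infty$ with
$$\mathbb P\big(\|b_{n_j}-b_{n_{j+1}}\|\ge1/3\big)\ge2/5\qquad\text{for all } j.$$
The method would not converge on this $T$, a contradiction.

(b) Take $H_0=\ell_2$, let $S$ be its closed unit ball, and put
$$S_j=\Big\{s:\ s(i)\ge0\text{ for all } i,\ \ \sum_is(i)\le1,\ \ s(i)=0\text{ for } i<j\Big\},\qquad\chi_j(s)=1-\sum_{i\geq1}2^{-i}s(i).$$
Then $s_j$ is the $j$th unit vector and $G_\infty=\{0\}\times[1,\infty)$. So $\Omega_1$ is a singleton for every $T\in\mathcal T_j$, including $j=\infty$. With $U_j=\{\|s-s_j\|<1/3\}$ we reach the same contradiction.

(c) Take $H_0=\mathbb R$, $S=S_j=[0,\infty)$ and $\chi_j(s)=1-s/j$. For finite $j$ and $T\in\mathcal T_j$, the set $\Omega$ is nonempty and lies in $U_j=\{s>j-1\}$. For $T\in\mathcal T_\infty$, the gap equals $1$ and is attained. The claim gives such a $T$ with $\mathbb P(\|b_{n_j}\|>j-1)\ge7/10$ for all $j$. $\square$

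**Remark 2.**

- (a) In Theorem 3(a),(b) the operator $B$ has bounded domain. By Corollary 1(a), every factor $\kappa>1$ is achieved on these problems, while no method achieves $\kappa=1$ on all of them. Theorem 3(c) shows that stability cannot be omitted from Theorem 2(b), however large $\kappa$ is.
- (b) We claim no rate of convergence. The harmonic weights in (12) were chosen so that one schedule serves all values of $M$, $m$ and $\theta$ in (11).

## 4. Some Applications

The proofs of Theorems 1 and 2 and of the two criteria in Proposition 1 use only three facts about $Q$. The set $C=F(Q)$ is nonempty, closed and convex, (Q1) holds with some $c>0$, and (Q2) holds. We may therefore replace the resolvent by any mapping with these properties.

### (I) Least-squares problems on a bounded set

Restricting the search to a bounded set removes the need for a stability assumption.

**Theorem 4.** *Let $K\subset E_1$ be bounded, closed and convex with $K\cap B^{-1}0\ne\emptyset$, and let $\kappa>1$. Use $\Pi_KQ$ in place of $Q$ in the iteration of Theorem 2. Then $\{b_n\}$ converges strongly to the generalized projection of $u$ onto*
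$$\Big\{x\in K\cap B^{-1}0:\ f(x)\le\kappa\min_{K\cap B^{-1}0}f\Big\}.$$

**Proof.** Put $Q'=\Pi_KQ$ and let $x\in K\cap B^{-1}0$, so that $Q'x=x$. Applying (Q1) twice gives
$$\psi(x,Q'e)+c\|e-Qe\|^p+c\|Qe-Q'e\|^p\le\psi(x,e).$$
Suppose that $e_n\rightharpoonup e$ and $e_n-Q'e_n\to0$. Then $e\in K$. Also $\psi(x,e_n)-\psi(x,Q'e_n)\to0$, because $J_1$ is uniformly continuous on bounded sets. Hence $e_n-Qe_n\to0$ and $e\in B^{-1}0$. This shows that $F(Q')=K\cap B^{-1}0$ and that $Q'$ is demiclosed. The displayed inequality also gives (Q1) for $Q'$, with constant $2^{1-p}c$. Since $Q'$ has bounded range, Proposition 1(a) and Theorem 2(a),(b) apply. $\square$

### (II) Equilibrium problem and fixed point problem

Let $K\subset E_1$ be nonempty, closed and convex. Let $\mathcal F:K\times K\to\mathbb R$ vanish on the diagonal and be convex and lower semicontinuous in its second variable. Assume also that, for all $x,y,z\in K$,
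$$\mathcal F(x,y)+\mathcal F(y,x)\le0,\qquad\limsup_{t\downarrow0}\mathcal F(tz+(1-t)x,y)\le\mathcal F(x,y).$$
Let $EP(\mathcal F)=\{x\in K:\mathcal F(x,y)\ge0\text{ for all } y\in K\}$. For $x\in K$ put
$$B_{\mathcal F}x=\{x^*\in E_1^*:\mathcal F(x,y)\ge\langle y-x,x^*\rangle\text{ for all } y\in K\},$$
and let $B_{\mathcal F}x=\emptyset$ otherwise. By [28], $B_{\mathcal F}$ is maximal monotone and $B_{\mathcal F}^{-1}0=EP(\mathcal F)$. Corollary 1(a) gives the following result.

**Theorem 5.** *Let $K$ be bounded, $EP(\mathcal F)\neq\emptyset$ and $\kappa>1$. With $B=B_{\mathcal F}$, the sequence $\{b_n\}$ of Theorem 2 converges strongly to the generalized projection of $u$ onto $\{x\in EP(\mathcal F):f(x)\le\kappa\min_{EP(\mathcal F)}f\}$.*

### (III) Best approximation for two intersections

The last application concerns the problem studied in [14–16].

**Theorem 6.** *Let $\{C_i\}$ and $\{D_j\}$ be finite or countable families of closed convex subsets of a Hilbert space, with nonempty intersections $C$ and $D$. Let $\{\lambda_i\}$ and $\{\mu_j\}$ be positive weights, each with sum $1$. Run the iteration of Theorem 2 with $p=2$, $A=I$, $\gamma+\sigma<2$ and*
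$$Q=\sum_i\lambda_iP_{C_i},\qquad T=\sum_j\mu_jP_{D_j}.$$

- (a) *If some $C_i$ is bounded and $\kappa>1$, then $\{b_n\}$ converges strongly to the point nearest to $u$ in $\{x\in C:\operatorname{dist}(x,D)\le\kappa\operatorname{dist}(C,D)\}$.*
- (b) *Suppose that the space is $\mathbb R^N$, both families are finite and consist of semialgebraic sets, $\operatorname{dist}(C,D)$ is attained, and $\kappa=1$. Then $(b_n,b_n-\bar v_n)$ converges to the best approximation pair of $(C,D)$ whose first member is nearest to $u$.*

**Proof.** For $x_0\in C$ and any $x$,
$$\langle x-x_0,x-Qx\rangle\ge\sum_i\lambda_i\operatorname{dist}(x,C_i)^2\ge\|x-Qx\|^2.$$
Hence $F(Q)=C$, and (Q1) holds with $c=1$. Likewise $F(T)=D$, and $T$ is $(-1)$-demimetric. Both mappings are nonexpansive and therefore demiclosed.

In case (a), $\|x-Qx\|\le1$ implies $\lambda_i\operatorname{dist}(x,C_i)^2\le\|x-x_0\|$, which confines $x$ to a bounded set. Apply Proposition 1(a) and Theorem 2(a),(b). In case (b), $Q$ and $T$ are continuous and semialgebraic. Apply Lemma 5, Proposition 1(b) and Theorem 2(c). $\square$

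## 5. Conclusions

We have extended the strong convergence theorem of [3] to inconsistent problems, for demiclosed demimetric mappings in $p$-uniformly convex and uniformly smooth spaces. If the gap is positive and stable, the limit is a zero of $B$ whose misfit is within any prescribed factor $\kappa>1$ of the infimum. If the gap is attained and Hölder stable, an exact least-squares solution is reached. No method that accesses $T$ only through its values can guarantee either conclusion once the corresponding stability assumption is dropped. When the gap is zero and not attained, every $\Omega_\kappa$ is empty and we make no assertion about $\{b_n\}$.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Takahashi, W.; Xu, H.K.; Yao, J.C. Iterative methods for generalized split feasibility problems in Hilbert spaces. *Set-Valued Var. Anal.* **2015**, *23*, 205–221.
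3. Zi, X.; Ma, Z.; Du, W.-S. Strong convergence theorems for generalized split feasibility problems in Banach spaces. *Mathematics* **2020**, *8*, 892.
4. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
5. Chidume, C.E. Remarks on a recent paper titled: "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces". *J. Inequal. Appl.* **2021**, *2021*, 47.
6. Schöpfer, F.; Schuster, T.; Louis, A.K. An iterative regularization method for the solution of the split feasibility problem in Banach spaces. *Inverse Probl.* **2008**, *24*, 055008.
7. Shehu, Y.; Iyiola, O.S.; Enyi, C.D. An iterative algorithm for solving split feasibility problems and fixed point problems in Banach spaces. *Numer. Algorithms* **2016**, *72*, 835–864.
8. Takahashi, W. The split common fixed point problem and the shrinking projection method in Banach spaces. *J. Convex Anal.* **2017**, *24*, 1015–1028.
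9. Takahashi, W. A strong convergence theorem for solving the split common fixed point problem in two Banach spaces and applications. *Linear Nonlinear Anal.* **2020**, *6*, 473–495.
10. Ugwunnadi, G.C.; Izuchukwu, C.; Khan, A.R. Dynamical technique for split common fixed point problem in Banach spaces. *Comput. Appl. Math.* **2022**, *41*, 162.
11. Nakajo, K. On strong convergence for the split common null point problem in two Banach spaces. *J. Convex Anal.* **2025**, *32*, 1023–1044.
12. Dey, S.; Gibali, A.; Reich, S. A unified Bregman projection framework for solving multi-split multiple-set implicit convex feasibility problems. *arXiv* **2026**, arXiv:2611.28431.
13. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
14. Aharoni, R.; Censor, Y.; Jiang, Z. Finding a best approximation pair of points for two polyhedra. *Comput. Optim. Appl.* **2018**, *71*, 509–523.
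15. Bauschke, H.H.; Singh, S.; Wang, X. Finding best approximation pairs for two intersections of closed convex sets. *Comput. Optim. Appl.* **2022**, *81*, 289–308.
16. Censor, Y.; Mansour, R.; Reem, D. The alternating simultaneous Halpern–Lions–Wittmann–Bauschke algorithm for finding the best approximation pair for two disjoint intersections of convex sets. *J. Approx. Theory* **2024**, *301*, 106045.
17. Lu, X.; Xu, H.K.; Yin, X. Hybrid methods for a class of monotone variational inequalities. *Nonlinear Anal.* **2009**, *71*, 1032–1041.
18. Morozov, V.A. *Methods for Solving Incorrectly Posed Problems*; Springer: New York, NY, USA, 1984.
19. Tikhonov, A.N.; Goncharsky, A.V.; Stepanov, V.V.; Yagola, A.G. *Numerical Methods for the Solution of Ill-Posed Problems*; Kluwer: Dordrecht, The Netherlands, 1995.
20. Kaushik, H.D.; Yousefian, F. A method with convergence rates for optimization problems with variational inequality constraints. *SIAM J. Optim.* **2021**, *31*, 2171–2198.
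21. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: Chichester, UK, 1983.
22. Cominetti, R.; Roshchina, V.; Williamson, A. A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. *Optimization* **2019**, *68*, 3–12.
23. Cioranescu, I. *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*; Kluwer: Dordrecht, The Netherlands, 1990.
24. Xu, H.K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
25. Browder, F.E. Nonlinear maximal monotone operators in Banach space. *Math. Ann.* **1968**, *175*, 89–113.
26. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
27. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, Germany, 1998.
28. Aoyama, K.; Kimura, Y.; Takahashi, W. Maximal monotone operators and maximal monotone functions for equilibrium problems. *J. Convex Anal.* **2008**, *15*, 395–409.
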